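# Branching in branch-and-price: three subsystems defeat every scheme of bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract** Branching schemes for branch-and-price are designed to keep the pricing problem tractable. We ask how small the enumeration tree could be without this requirement, when any set of columns may be branched on and pricing is free. For set partitioning masters, the answer changes between two and three identical subsystems. With two subsystems, every infeasible master has a tree whose size is linear in that of a circuit recognizing the columns. With three, we give explicit masters with $n$ items and polynomial root pricing on which every tree of bounded width has size $2^{\Omega(n)}$. Size accounts for nodes, constraints and coefficient lengths. Width measures only the branching inequalities that a node keeps in the master; equations and subproblem restrictions do not contribute to it. Ryan–Foster branching, Vanderbeck's generic scheme, nested branching on arbitrary column classes and branching on hyperplanes are all covered. For bin packing with six bins we obtain the bound $2^{\Omega(n/\log^2 n)}$ for the same trees.

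**Keywords** Integer programming · Dantzig–Wolfe reformulation · Branch-and-price · Lower bounds

**Mathematics Subject Classification** 90C10 · 90C57 · 68Q17

## 1 Introduction

When a Dantzig–Wolfe master aggregates identical subsystems, it is not obvious what to branch on [3]. Ryan and Foster [15] branch on pairs of items, which adds constraints to the pricing problem. Vanderbeck [17] branches on the number of columns taken from a class. Villeneuve et al. [19] restore the subsystem indices, and with them the symmetry. The generic scheme of Vanderbeck [18] uses nested classes defined by bounds on the subproblem variables. It needs only the pricing oracle of the root node. For $R$ subsystems with $n$ binary variables, its worst case guarantee is $2^{nR}$ leaves.

Each of these schemes limits the choice of branching constraints for the sake of the pricing problem. This paper asks what is lost by doing so. If we could branch on any class of columns, and solve the resulting pricing problems at no cost, would the trees become small?

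NP-hardness does not settle the question, because branching may move the whole difficulty into the pricing problem. The known lower bounds for branch-and-bound do not settle it either. They concern variable disjunctions [5] or general linear disjunctions [6–8] in a given formulation, whereas a linear form in the master variables can encode an arbitrary nonlinear function of each subsystem solution. Angulo and Dey [2] prove exponential bounds for particular families of nonlinear constraints linking two blocks. Here the family is not prescribed.

We consider set partitioning masters. With two subsystems, the free choice of classes removes the need for enumeration. Even Ryan–Foster branching can then be exponentially better than every deterministic algorithm that uses only the root oracle.

With three subsystems the situation is different. Our main theorem gives explicit instances on which every tree of *bounded width* is exponential, whatever classes it uses. Width measures the branching inequalities that remain in the master. It is zero for decisions enforced entirely in the subproblem, and it is bounded in terms of $R$ for nested schemes such as [18]. Hence, for fixed $R\ge3$, no scheme of bounded width improves on the guarantee of [18] by more than a constant factor in the exponent. The theorem needs no complexity assumption. It does not cover algorithms that accumulate many inequalities at a node, as branch-cut-and-price may do.

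The proof constructs a linear functional that has value one at the root and is nearly zero on every infeasible node. It draws on several known ideas:

- The instances come from triangle-free pseudorandom Cayley graphs, in the manner of Alon [1].
- Lemma 1 is a matrix analogue of the restriction estimates used for sparse sets in additive combinatorics [9].
- Equations have Fourier norm one, a fact that also underlies lower bounds for communication with an equality oracle [10].
- Trees are balanced as in the analysis of tree-like cutting plane proofs [11].
- For two subsystems, we adapt the link between circuits and two-party games [13] and the hidden basis argument for matroid parity [4, 12].

The paper is organized as follows. Section 2 defines trees and their width, and Sect. 3 states the results. Section 4 treats two subsystems. The hard instances are built in Sect. 5 and analysed in Sects. 6–8. Section 9 deals with bin packing.

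## 2 The master and its enumeration trees

Let $X=\{x^g\}_{g\in G}\subseteq\{0,1\}^n$ be the set of subproblem solutions, or *columns*. The set partitioning master with $n$ items and $R$ identical subsystems is

$$[\mathrm M]\qquad \sum_{g\in G}x^g\nu_g=\mathbf 1,\qquad \sum_{g\in G}\nu_g=R,\qquad \nu\in\mathbb N^G. \tag{1}$$

We write its $n+1$ equations as $A\nu=a$ and denote its LP relaxation by $P$. Several indices $g$ may share one vector $x^g$, so subproblems with auxiliary variables are included. For a *column class* $\hat G\subseteq G$, let $\nu(\hat G)=\sum_{g\in\hat G}\nu_g$. The *root oracle* optimizes a linear function over $X$ subject to bounds on the variables.

We study trees that prove [M] infeasible. This is what branch-and-price must do, for instance, to show that $R$ bins do not suffice.

**Definition 1** A *branching constraint* has the form $l\le f\nu\le u$, where $f\in\mathbb Z^G$ and $l\le u$ are integers. Its *width* is
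$$\log_2\bigl(1+\ln(u-l+1)\bigr).$$
A *system* $Q$ is a list of such constraints. Its width is the sum of their widths, and $P(Q)$ is the set of points of $P$ that satisfy it.

A one-sided constraint is completed by a bound valid for $P$. An equation has width zero. In particular, any restriction of the subproblem has width zero, since it reads $\nu(\hat G)=0$ for the class of forbidden columns. A bound on $\nu(\hat G)$ has width at most $\log_2(R+1)$. For fixed $R$, an inequality whose coefficients have polynomially many bits has width $O(\log n)$.

**Definition 2** A *tree* for [M] is a finite rooted tree with a system $Q_v$ at each node $v$. The system of the root is empty. Each node is of one of three kinds.

- (a) At a *leaf*, $P(Q_v)=\emptyset$.
- (b) At a *branching node*, there are $f\in\mathbb Z^G$ and integers $l_1<\dots<l_{k+1}$, with $k\ge1$, such that $l_1-1<f\nu<l_{k+1}$ on $P(Q_v)$. For $i=1,\dots,k$, child $i$ adds the constraint $l_i\le f\nu\le l_{i+1}-1$ to $Q_v$.
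- (c) A *reformulation node* has one child $w$, and $P(Q_v)\subseteq P(Q_w)$.

The *width* of the tree is the largest width of its systems. Its *size* is the least $S\ge2$ such that it has at most $S$ nodes, each system has at most $S$ constraints, and every integer in them has absolute value at most $2^S$.

Reformulation covers the removal of constraints and any preprocessing implied by the node LP. The vectors $f$ need no short description, and the cost of solving the node LPs is ignored.

**Observation 1** *The following schemes give trees of bounded width.*

1. *Branching on a form $f\nu$ that lies in $[0,1]$ on $P$ has width zero.* This applies to every class whose columns share an item. It therefore covers Ryan–Foster branching, and branching on arcs or resource windows attached to an item. It also covers the set partitioning form of the generic scheme [18, Proposition 10], each step of which amounts to at most two such branchings.
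2. *Branching with one child for each integer value of an arbitrary form $f\nu$ has width zero.*
3. *Nested branching as in [18], on arbitrary classes, has width at most $(R+2)\log_2(R+1)$.* A feasible node has at most $R$ non-redundant class bounds [18, Proposition 7]. The multiway disjunction is a chain of binary ones [18, Fig. 2], along which two further bounds suffice at any time. Here we leave out the optional pruning of one node by another [18, Observation 4].

## 3 Overview of the results

Circuits are Boolean, with gates of fan-in two.

**Theorem 1** *Let $R=2$, and let membership in $X$ be decided by a circuit with $\sigma$ gates. If* [M] *is infeasible, it has a tree of width zero and size at most $15\sigma+1$ that branches only on column classes.*

Such trees rely on modifying the pricing problem.

**Proposition 1** *For each $m\ge1$ there is an infeasible master with $R=2$ and $n=4m+2$ that has a Ryan–Foster tree with $2m+1$ nodes and polynomial time pricing at each node. On this master, every deterministic algorithm that decides feasibility for all $X$, and sees $X$ only through the root oracle, makes at least $2^{m-1}$ calls.*

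Our main result is that Theorem 1 has no analogue for three subsystems.

**Theorem 2** *Fix $R\ge3$. There are $c>0$ and an explicit infinite family of infeasible masters* [M]*, with a polynomial time root oracle, such that every tree of width $\omega$ has size at least*
$$2^{cn/(\omega+1)}.$$

In particular, a tree of polynomial size that branches on column classes must have a node with $\Omega(n/\log n)$ class inequalities.

**Theorem 3** *There are $c>0$ and an explicit infinite family of bin packing instances, with $n$ items and weights of polynomial length, that do not fit in six bins and have the following property. Every tree of width $\omega$ for the master with $R=6$ has size at least*
$$2^{cn/((\omega+1)\log^2 n)}.$$

## 4 Two subsystems

*Proof of Theorem 1* Let $G_1$ be the class of columns that contain item 1, and let $G_2=G\setminus G_1$. On $P$ we have $\nu(G_1)=\nu(G_2)=1$. Put $y^g=x^g$ for $g\in G_1$ and $y^g=\mathbf 1-x^g$ for $g\in G_2$. For a Boolean function $h$, define
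$$G[h]=\{g\in G_1:h(y^g)=1\}\cup\{g\in G_2:h(y^g)=0\}.$$
If $h$ is the $i$th input, then $\nu(G[h])=1$ is the master equation of item $i$. We derive the same equation for every gate, in topological order.

Let gate $h$ have inputs $h'$ and $h''$. Branch on the value $0$, $1$ or $2$ of $\nu(G[h])$. In the children with values $0$ and $2$, branch on $\nu(G_1\cap G[h'])\in\{0,1\}$ and then on $\nu(G_1\cap G[h''])\in\{0,1\}$.

Suppose that one of the eight resulting nodes has an LP solution $\nu$. Then $h'(y^g)$ is constant on the support of $\nu$ in $G_1$. Because $\nu(G[h'])=1$, it has the same value on the support in $G_2$. The same holds for $h''$, and hence for $h$. This gives $\nu(G[h])=1$, a contradiction. Thus only the child with value $1$ stays open, and we have added 15 nodes.

Finally let $h$ be the output gate. It equals 1 on $G_1$. It equals 0 on $G_2$, since otherwise a column and its complement would solve [M]. So $G[h]=G$, and $\nu(G[h])=1$ contradicts $\nu(G)=2$. □

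The next construction is used again in Sect. 5. A *square* is a set of four items arranged in a $2\times2$ array. A subset of a square is *horizontal* if it is a union of horizontal pairs, *vertical* if it is a union of vertical pairs, and *uniform* if it is empty or the whole square.

**Observation 2** *If a horizontal and a vertical subset partition a square, both are uniform.*

*Proof of Proposition 1* Take $m$ squares and two further items $\tau_1,\tau_2$. A *candidate* of type 1 consists of $\tau_1$ and a horizontal subset of each square. A candidate of type 2 consists of $\tau_2$ and a vertical subset of each square. A candidate is *pure* if all its subsets are uniform. Let $X$ consist of the candidates that are not pure. By Observation 2, [M] is infeasible.

Branch in turn on one vertical pair $\{i,j\}$ of each square. In the child where $i$ and $j$ are apart, no column of type 2 can cover either item. The columns of type 1 have total value one, so those in use must contain both items, and this child is infeasible. In the other child, every column of type 1 in use is uniform on the square. After $m$ steps no such column remains. To price at any node, enumerate the type and one non-uniform square, and optimize each square separately.

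For the lower bound, let the oracle break ties lexicographically. There are $2^m$ complementary pairs of pure candidates, and adding any one pair to $X$ makes [M] feasible. The addition changes the answer to a call only if an added candidate becomes optimal. Adding or removing one of its pairs of items gives a member of $X$, so no such change within the bounds improves it. The pairs are independent choices, so it is the best candidate of its type within the bounds. Each call therefore distinguishes $X$ from at most two of the $2^m$ feasible instances. □

## 5 A hard master with three subsystems

Let $p\equiv3\pmod 4$ be prime, $V=\mathbb F_p^2$ and $N=p^2$. Indices $r\in\{1,2,3\}$ are read cyclically. Define
$$\Gamma_1=\Gamma_2=\{(s,2s^2):s\in\mathbb F_p\},\qquad \Gamma_3=\{(s,1-s^2):s\in\mathbb F_p\},$$
and let $E_r=\{(y,z)\in V^2:z-y\in\Gamma_r\}$. The elements of $E_r$ are called *arcs*. Let $T_r$ be the $V\times V$ matrix with entry $1/p$ on $E_r$ and $0$ elsewhere. Let $J$ be the matrix with all entries $1/N$. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms, and $e(t)=\exp(2\pi\mathrm i t)$.

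**Observation 3** *There is no triangle, that is, no $y_1,y_2,y_3$ with $(y_r,y_{r+1})\in E_r$ for all $r$. Each $T_r$ is doubly stochastic, and $\|T_r-J\|_{\rm op}=p^{-1/2}$.*

Indeed, if $s_1+s_2+s_3=0$, then $2s_1^2+2s_2^2+1-s_3^2=(s_1-s_2)^2+1$. This is nonzero because $-1$ is not a square modulo $p$. The characters of $V$ diagonalize $T_r$. Each nontrivial character has eigenvalue zero or a quadratic Gauss sum divided by $p$.

**Definition 3** The master *contains the ring of order $p$* if each arc $(y,z)\in E_r$ can be assigned a vector $\kappa_r(y,z)\in\mathbb N^G$, with entries summing to at most $R$, such that
$$A\kappa_r(y,z)=\beta_r+\alpha_r(y)-\alpha_{r+1}(z). \tag{2}$$
Here $\alpha_r(y)$ and $\beta_r$ are integer vectors and $\beta_1+\beta_2+\beta_3=a$.

Sections 6–8 prove the following.

**Proposition 2** *Let* [M] *have $n\ge2$ items and contain the ring of order $p$. Every tree of size $S$ and width $\omega$ satisfies*
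$$S^{4\omega+11}\ \ge\ c_R\,p^{1/12}\,n^{-7},$$
*where $c_R>0$ depends only on $R$.*

*Proof of Theorem 2* First let $R=3$. Encode the elements of $V$ by words of $m=2\lceil\log_2p\rceil$ bits. The items are $\tau_1,\tau_2,\tau_3$ and three *layers* of $m$ squares each, so $n=12m+3$.

A candidate of type $r$ consists of $\tau_r$, a horizontal subset of each square of layer $r$, and a vertical subset of each square of layer $r+1$. A pure candidate defines two words: $y$ marks the squares that it takes in layer $r$, and $z$ marks those that it leaves in layer $r+1$. Let $X$ consist of all candidates that are not pure, together with the pure candidates of type $r$ for which $(y,z)$ encodes an arc of $E_r$.

A solution of [M] has one column of each type. By Observation 2 these columns are pure, and their words agree in each layer. They would form a triangle, so [M] is infeasible.

For each type, pricing over the candidates consists of $4m$ independent binary choices, some of which the bounds may fix. Compute the best candidate. If it is not in $X$, it is pure. The cheapest change of one free choice then gives a second best candidate, which is not pure and so lies in $X$. If no choice is free, the type has no admissible column. Thus the root oracle takes polynomial time.

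Let $\kappa_r(y,z)$ be the unit vector of the pure column of the arc $(y,z)$. Let $\alpha_r(y)$ be the incidence vector of the squares marked by $y$ in layer $r$. Let $\beta_r$ be the incidence vector of $\tau_r$, layer $r+1$ and the last row of $A$. Then (2) holds.

For $R>3$, add $R-3$ items, each covered only by its own singleton column. Include these columns in every $\kappa_1(y,z)$ and adjust $\beta_1$. Since $p=2^{\Omega(n)}$, Proposition 2 gives the theorem for all large $p$. □

The bound also holds for the master with indexed subsystems used in [19]. That master has the form (1) with one more item per subsystem. Placing the columns of type $r$ in subsystem $r$, and the singletons in the others, shows that it contains the ring.

## 6 The large singular values of a weighted arc set

Put $\eta=p^{-1/2}$ and $\gamma=\eta^{1/6}=p^{-1/12}$. For a complex matrix with singular value decomposition $M=\sum_i\sigma_i\xi_i\zeta_i^*$, define
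$$H(M)=\sum_{i:\,\sigma_i>\gamma}\sigma_i\xi_i\zeta_i^* .$$
This is a Borel function of $M$, and $\|M-H(M)\|_{\rm op}\le\gamma$. For unitary $D,D'$ we have $H(DMD')=DH(M)D'$. By Observation 3, $H(T_r)=J$.

**Lemma 1** *If $|M_{yz}|\le (T_r)_{yz}$ for all $y,z$, then $\|H(M)\|_{\rm F}\le2$.*

*Proof* Write $T=T_r=J+Z$, $H=H(M)$ and $s=\|H\|_{\rm F}$. Since $s^2=\sum_{y,z}M_{yz}\overline{H_{yz}}$ and the entries of $T$ sum to $N$, the Cauchy–Schwarz inequality gives
$$s^4\le N\sum_{y,z}T_{yz}|H_{yz}|^2=s^2+N\sum_{y,z}Z_{yz}|H_{yz}|^2. \tag{3}$$

For the indices $i$ with $\sigma_i>\gamma$, put $b_{yi}=\sqrt{\sigma_i}\,\xi_i(y)$ and $c_{zi}=\sqrt{\sigma_i}\,\zeta_i(z)$. Then $H_{yz}=\sum_ib_{yi}\overline{c_{zi}}$. By entrywise domination, and because $JZ=ZJ=0$,
$$\gamma^3\|b_y\|^2\le\bigl((MM^*)^2\bigr)_{yy}\le\bigl((TT^*)^2\bigr)_{yy}\le\frac1N+\eta^4=\frac2N .$$
The same bound holds for $c_z$.

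Now expand $|H_{yz}|^2=\sum_{i,j}(b_{yi}\overline{b_{yj}})(\overline{c_{zi}}c_{zj})$. Apply $\|Z\|_{\rm op}=\eta$ to each pair $(i,j)$, and then Cauchy–Schwarz over the pairs:
$$\Bigl|\sum_{y,z}Z_{yz}|H_{yz}|^2\Bigr|\le\eta\Bigl(\sum_y\|b_y\|^4\Bigr)^{1/2}\Bigl(\sum_z\|c_z\|^4\Bigr)^{1/2}\le\frac{4\eta}{\gamma^6N}=\frac4N .$$
Hence (3) yields $s^4\le s^2+4$, and so $s\le2$. □

## 7 A functional that is small on infeasible nodes

From now on $\nu$ ranges over $\mathbb Z^G$, negative entries included, unless it is said to lie in a polyhedron. Let $\mathbb T=\mathbb R/\mathbb Z$. We work with the functions
$$F(\nu)=\int_{\mathbb T^G}e(\theta\nu)\,d\mu_F(\theta),$$
where $\mu_F$ is a finite complex Borel measure. The measure is determined by $F$, and its total variation is denoted by $\|F\|$. These functions form an algebra, with $\|1\|=1$ and $\|FF'\|\le\|F\|\,\|F'\|$ [14, Chap. 1].

The indicator of $l\le f\nu\le u$ equals $\int_0^1e(tf\nu)\sum_{j=l}^ue(-jt)\,dt$. For $|t|\le1/2$ the sum has modulus at most $\min\{u-l+1,\,1/(2|t|)\}$. Therefore
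$$\int_0^1\Bigl|\sum_{j=l}^ue(-jt)\Bigr|\,dt\le1+\ln(u-l+1). \tag{4}$$
This explains Definition 1.

**Observation 4** *The indicator $\chi_Q$ of a system of width $\omega$ has norm at most $2^\omega$. The indicator $\chi_A$ of $A\nu=a$ has norm at most 1.*

Assume that [M] contains the ring. For $\theta\in\mathbb T^G$, let $M_r(\theta)$ be the matrix with entry $e(\theta\kappa_r(y,z))/p$ on each arc of $E_r$ and zero elsewhere. Put $H_r(\theta)=H(M_r(\theta))$, and define
$$\varphi(\theta)=\operatorname{tr}\bigl(H_1(\theta)H_2(\theta)H_3(\theta)\bigr),\qquad \Phi(F)=\int\varphi\,d\mu_F .$$
With $M_r$ in place of $H_r$, the linear functional $\Phi$ would be a sum over triangles, and hence zero. Truncation gives it total mass one.

**Lemma 2** $\Phi(\chi_A)=1$.

*Proof* We have $\chi_A(\nu)=\int e(q(A\nu-a))\,dq$, where $q$ ranges over $\mathbb T^{n+1}$. Hence $\Phi(\chi_A)=\int\varphi(qA)\,e(-qa)\,dq$.

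Let $D_r$ be diagonal with entries $e(q\alpha_r(y))$. By (2), $M_r(qA)=e(q\beta_r)D_rT_rD_{r+1}^*$, and so $H_r(qA)=e(q\beta_r)D_rJD_{r+1}^*$. The diagonal factors cancel in the trace, leaving $\varphi(qA)=e(qa)\operatorname{tr}J^3=e(qa)$. □

The next lemma says that $\Phi$ nearly respects the constraints $\nu\ge0$. This is the step that needs three subsystems. It uses
$$|\operatorname{tr}(B_1B_2B_3)|\le\|B_1\|_{\rm op}\|B_2\|_{\rm F}\|B_3\|_{\rm F}, \tag{5}$$
which has no dimension-free counterpart with a single Frobenius factor.

**Lemma 3** *Let $\lambda\in\mathbb N^G$, $U=R\|\lambda\|_\infty$ and $L=1+\ln(U+1)$. If $F(\nu)=0$ whenever $0\le\lambda\nu\le3U$, then*
$$|\Phi(F)|\le24\,\gamma L^3\|F\|.$$

*Proof* Define
$$H_{r,j}(\theta)=\int_0^1H_r(\theta+t\lambda)\,e(-jt)\,dt,\qquad \tilde H_r=\sum_{j=0}^UH_{r,j}.$$
The same operation leaves $M_r$ unchanged, because $0\le\lambda\kappa_r(y,z)\le U$ for every arc. By (4) and Lemma 1, for every $\theta$,
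$$\|\tilde H_r\|_{\rm F}\le2L,\qquad\|\tilde H_r-M_r\|_{\rm op}\le\gamma L,\qquad\|\tilde H_r-H_r\|_{\rm op}\le2\gamma L .$$
Let $\tilde\varphi=\operatorname{tr}(\tilde H_1\tilde H_2\tilde H_3)$. Replacing one factor at a time and using (5), we get $|\varphi-\tilde\varphi|\le3\cdot2\gamma L\cdot(2L)^2=24\gamma L^3$.

It remains to show that $\int\tilde\varphi\,d\mu_F=0$. Since $H_{r,j}(\theta+t\lambda)=e(jt)H_{r,j}(\theta)$, we can write $\tilde\varphi=\sum_{j=0}^{3U}\psi_j$, where $\psi_j$ is a bounded Borel function with $\psi_j(\theta+t\lambda)=e(jt)\psi_j(\theta)$. Define a measure $\mu_j$ by
$$\int\psi\,d\mu_j=\int\!\!\int_0^1\psi(\theta+t\lambda)\,e(-jt)\,dt\,d\mu_F(\theta).$$
For $\psi(\theta)=e(\theta\nu)$, the right side equals $F(\nu)$ if $\lambda\nu=j$, and zero otherwise. For $0\le j\le3U$ it is therefore zero for all $\nu$, so $\mu_j=0$. Finally, $\int\psi_j\,d\mu_F=\int\psi_j\,d\mu_j=0$. □

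To handle products, we introduce the seminorm
$$\rho(F)=\sup\{|\Phi(FK\chi_A)|:\|K\|\le1\}.$$
It satisfies $\rho(FK)\le\|K\|\rho(F)$, and $\rho(1)\ge1$ by Lemma 2.

**Lemma 4** *Let $Q$ be a system of at most $S$ constraints, and let $C$ be a constraint $l\le f\nu\le u$. Assume that all their integers have absolute value at most $2^S$, and that $l-1<f\nu<u+1$ on $P(Q)$. Then*
$$\rho\bigl(\chi_Q(1-\chi_C)\bigr)\le\varepsilon\|\chi_Q\|,\qquad\text{where }\varepsilon=c'_R\,\gamma\,(n+S)^7$$
*and $c'_R$ depends only on $R$.*

*Proof* Let $W=6R\,2^S$. Split $1-\chi_C$ into the indicators of
$$-W\le f\nu\le l-1,\qquad u+1\le f\nu\le W,\qquad |f\nu|>W .$$
By (4), each has norm $O(S)$. Multiply each by $\chi_QK\chi_A$, where $\|K\|\le1$. We show that Lemma 3 applies to all three products with $L=O((n+S)^2)$, which gives the claim.

For the first, write $A\nu=a$, the system $Q$ and $f\nu\le l-1$ as $k=O(n+S)$ inequalities $B\nu\le b$. They have no nonnegative real solution. By Farkas' lemma, some extreme ray $w$ of the pointed cone $\{w\ge0:wB\ge0\}$ has $wb<0$. By Cramer's rule, $w$ can be taken integral with entries at most $k!\,2^{Sk}$. Put $\lambda=wB\in\mathbb N^G$. Then $L=O((n+S)^2)$, and $\lambda\nu\le wb<0$ wherever the product is nonzero. The second product is treated in the same way.

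For the third, take $\lambda=f+2^S\mathbf 1$, so that $3U\le W$. If $A\nu=a$, then $\lambda\nu=f\nu+R\,2^S$. Hence $0\le\lambda\nu\le3U$ implies $|f\nu|\le W$, and there the product vanishes. □

## 8 Bounding the size of the tree

Consider a tree of size $S$ and width $\omega$. Write $\chi_v$ for the indicator of $Q_v$, and define the *defect* of node $v$ by
$$\delta_v=\chi_v\Bigl(1-\sum_{w\text{ child of }v}\chi_w\Bigr).$$

**Lemma 5** *Every node satisfies $\rho(\delta_v)\le\varepsilon S4^\omega$.*

*Proof* At a leaf, apply Lemma 4 with the constraint $1\le0\nu\le1$. Its indicator is zero, and the hypothesis is vacuous.

At a branching node, $\delta_v=\chi_v(1-\chi_C)$, where $C$ is $l_1\le f\nu\le l_{k+1}-1$. Lemma 4 applies directly.

At a reformulation node, let $C_1,\dots,C_k$ be the constraints of the child. Each holds on $P(Q_v)$, and
$$\delta_v=\sum_{i=1}^k\chi_{C_1}\cdots\chi_{C_{i-1}}\cdot\chi_v(1-\chi_{C_i}).$$
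Each of these at most $S$ terms has seminorm at most $2^\omega\cdot\varepsilon2^\omega$. □

Summing the defects along paths from the root would involve long products of indicators, whose norms are too large. Balancing the tree avoids this.

**Lemma 6** *There are functions $K_v$, each a product of at most $2\log_2S$ factors of the form $\chi_w$ or $1-\chi_w$, such that $\sum_vK_v\delta_v=1$ on $\mathbb Z^G$.*

*Proof* Let $\Pi$ be a connected set of nodes. Its *top* is its node nearest the root. Its *exits* are the nodes outside $\Pi$ whose parent is in $\Pi$. Say that $\nu$ *belongs to* $\Pi$ if it satisfies the system of the top and that of no exit.

We show by induction on $|\Pi|$ that there are products $K_v^\Pi$ of at most $2\log_2|\Pi|$ factors such that $\sum_{v\in\Pi}K_v^\Pi\delta_v=1$ at every $\nu$ belonging to $\Pi$.

Choose $u\in\Pi$ so that every component of $\Pi\setminus\{u\}$ has at most $|\Pi|/2$ nodes. There is one component $\Pi_w$ for each child $w$ of $u$ in $\Pi$. If $u$ is not the top, there is one more component $\Pi_0$, which contains the top. We have the identity
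$$1=\delta_u+(1-\chi_u)+\sum_{w\text{ child of }u}\chi_u\chi_w .$$
Let $\nu$ belong to $\Pi$. If $\chi_u(\nu)=0$, then $u$ is not the top and $\nu$ belongs to $\Pi_0$. If $\chi_u(\nu)\chi_w(\nu)=1$, then $w$ is not an exit and $\nu$ belongs to $\Pi_w$. So we may take
$$K_u^\Pi=1,\qquad K_v^\Pi=(1-\chi_u)K_v^{\Pi_0}\ \ (v\in\Pi_0),\qquad K_v^\Pi=\chi_u\chi_wK_v^{\Pi_w}\ \ (v\in\Pi_w).$$
This also covers $|\Pi|=1$. Every $\nu$ belongs to the whole tree, which proves the lemma. □

*Proof of Proposition 2* By Observation 4, each factor in Lemma 6 has norm at most $2^{\omega+1}$. Hence $\|K_v\|\le S^{2\omega+2}$. Using Lemma 5 and $4^\omega\le S^{2\omega}$,
$$1\le\rho(1)\le\sum_v\|K_v\|\,\rho(\delta_v)\le\varepsilon S^{4\omega+4}\le c'_R\,p^{-1/12}\,n^7S^{4\omega+11}.\qquad\square$$

## 9 The bin packing special case

In bin packing, $X$ is the set of all item subsets that fit in a bin, the empty set included. We embed the ring by letting two bins play the role of each column type. Let $p$ and $m$ be as in Sect. 5.

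*Proof of Theorem 3* The proof has four steps.

*Step 1: equations for the arcs.* Whether two words encode an arc of $E_r$ is checked by comparisons with $p$ and two congruences. If the quotients by $p$ are supplied as extra inputs, this takes a constant number of additions, comparisons and multiplications of $O(m)$-bit integers. Such multiplications have circuits of size $O(m\log m\log\log m)$ [16]. So the check has a circuit of $O(m\log^2m)$ NAND gates.

A gate $s_3=\mathrm{NAND}(s_1,s_2)$ is expressed by $s_1+s_2+2s_3+s_4=3$ in binary variables, where $s_4$ is new. We fix the output to 1. We also compute each bit of $y$ and $z$ from two *designated* inputs of its own: $y_i$ is the exclusive or of its two inputs, and $z_i$ is the negation of the exclusive or of its two.

This gives a system $\Sigma_r$ of $O(m\log^2m)$ equations and binary variables, with nonnegative coefficients. The pairs $(y,z)$ arising from its solutions are exactly the encodings of the arcs of $E_r$. As before, take three layers of $m$ squares. In $\Sigma_r$, attach the inputs of $y_i$ to square $i$ of layer $r$, and those of $z_i$ to square $i$ of layer $r+1$.

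*Step 2: a packing problem with vector weights.* There is one coordinate for each variable and each equation of the three systems. Each square has a *count* coordinate and a *balance* coordinate. The items are as follows.

- Each variable $s$ gives two items $s^0,s^1$, both with entry 1 in the coordinate of $s$. Item $s^1$ also carries the coefficients of $s$ in the equation coordinates. If $s$ is designated, $s^1$ has entry 1 in the balance coordinate of its square.
- The four items of a square have count 1 and balances $2,0,1,1$.

Each $r$ has a first and a second bin. Both have target 1 for each variable of $\Sigma_r$. Both have target count 1 and target balance 2 for each square of layers $r$ and $r+1$. For an equation of $\Sigma_r$, the target of the first bin is the right side. That of the second bin is the sum of the coefficients minus the right side. All other targets are zero. The targets are nonnegative and add up to the total item weight.

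Suppose that an assignment meets all six targets. The two items of a variable of $\Sigma_r$ are then split between the bins of $r$. Set $s=1$ when $s^1$ is in the first bin. This solves $\Sigma_r$.

Consider a square of layer $r$ or $r+1$. The bins of $r$ take one of its items each. They need total balance 4, of which the designated items supply 2. So they take the pair with balances $\{1,1\}$ or the pair with balances $\{2,0\}$. They take the former exactly when the two designated variables differ.

In layer $r$, the pair $\{1,1\}$ of each square goes to exactly one of $r-1$ and $r$. Hence the word $y$ of $\Sigma_r$ equals the word $z$ of $\Sigma_{r-1}$. This gives a triangle, so no assignment meets all targets.

*Step 3: scalar weights.* Read each vector as an integer, in a base larger than every coordinate of the total weight. No carries occur, so a set of items meets a scalar target exactly when it meets the vector target.

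Let $t_1,\dots,t_6$ be the scalar targets, and take the capacity $C=1+2\sum_jt_j$. Add six *marker* items with weights $C-t_j>C/2$. The total weight is now $6C$. A packing in six bins would fill every bin and put one marker in each. It would thus meet all targets, which is impossible.

*Step 4: the ring.* Given an arc $(y,z)\in E_r$, choose a corresponding solution of $\Sigma_r$. Distribute the variable items between the two bins of $r$ accordingly. Complete each balance with square items, and add the two markers. This gives two full bins. Let $\kappa_r(y,z)$ be the sum of their unit vectors.

Let $\alpha_r(y)$ be the incidence vector that selects, in square $i$ of layer $r$, the pair $\{1,1\}$ if $y_i=1$ and the pair $\{2,0\}$ otherwise. The two bins cover $\alpha_r(y)$ in layer $r$ and the complement of $\alpha_{r+1}(z)$ in layer $r+1$. Their other items do not depend on the arc. So (2) holds.

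There are $n=O(m\log^2m)$ items, with weights of polynomial length, and $p=2^{\Omega(m)}$. Proposition 2 completes the proof. □

Since the total weight is exactly $6C$, the covering and partitioning masters with six bins have the same LP relaxation. Theorem 3 therefore holds for both.

## Conclusion

We have examined what branch-and-price could gain if branching did not have to respect the pricing problem. For set partitioning with two subsystems, it gains everything: suitable column classes give trees linear in the size of a circuit for the subproblem. With any fixed number of subsystems from three on, there are explicit masters on which no choice of classes, subproblem restrictions or master equations avoids an exponential tree. Among schemes of bounded width, keeping the root oracle thus costs only a constant factor in the worst case exponent, although Proposition 1 shows that it can be expensive on particular instances.

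The bound weakens as the width grows, and it does not account for dominance between different nodes. We do not know whether the masters of Sect. 5 remain hard when a node may keep arbitrarily many inequalities or cutting planes.
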